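\documentclass[reqno,a4paper]{amsart}

\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Conditional Regret of Fictitious Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Continuous-time fictitious play always approaches the set of coarse
correlated equilibria. We ask when it approaches the set of correlated
equilibria. In every non-degenerate two-player game, this happens only if
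the empirical joint distribution converges to a single Nash equilibrium.
More precisely, the asymptotic distance from that equilibrium is at most a
constant times the asymptotic conditional regret. Any payoff advantage
over Nash equilibrium therefore comes with a proportional amount of
conditional regret. The same holds for discrete-time fictitious play,
unconditional regret matching, exponential weights and the replicator
dynamics. For games with a unique, completely mixed equilibrium we obtain
an inequality valid at every finite time. The conclusion fails for three
players, and when only one of the two players is free of conditional regret.
\end{abstract}

\maketitle

Fictitious play (FP), due to Brown~\cite{Brown}, is the learning process in
which each player responds optimally to the opponent's average past
behaviour. It leads to equilibrium in zero-sum games~\cite{Robinson} and in
non-degenerate $2\times n$ games~\cite{Berger}, but in general it may
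cycle~\cite{Shapley}. Even then, its continuous-time version has no
unconditional regret~\cite{MSS}, so the empirical joint distribution of play
approaches the set of coarse correlated equilibria~\cite{VZ,OvS}. Ostrovski
and van Strien~\cite{OvS} used this to show that cycling can pay both players
more than Nash equilibrium does. In one family of games, they remark, it
even pays more than any correlated equilibrium (CE) in the sense of
Aumann~\cite{Aumann}.

This suggests a question. The two players' actions along an FP orbit are
correlated through time. \emph{Can this correlation be of Aumann's kind? That
is, can FP approach the set of CE without converging to a Nash equilibrium?}
We show that it cannot, in any bimatrix game whose Nash equilibria are all
quasi-strict. This class contains all non-degenerate games and all games with
a unique, completely mixed equilibrium. If $P(t)$ denotes the empirical joint
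distribution and $\rho$ the largest conditional regret of the two players,
then for every orbit there is a Nash equilibrium $(E^A,E^B)$ such that
\[
\limsup_{t\to\infty}\|P(t)-E^A\otimes E^B\|
\le C\,\limsup_{t\to\infty}\rho(P(t)),
\]
where $C$ depends only on the game. The proof uses just one property of FP,
which it shares with several standard no-regret algorithms.

The earlier results that we know of concern particular games or assume
convergence. Foster and Vohra~\cite{FV} observed that FP does not approach the
set of CE in Shapley's game, whereas calibrated learning~\cite{FV} and
conditional regret matching~\cite{HM00} do so in every game. It is classical
that if the beliefs of FP converge, then their limit is a Nash
equilibrium~\cite{FK}; our task is to exclude all non-convergent motion near
the set of CE. The closest result is that of Paes Leme, Piliouras and
Schneider~\cite{PPS}: in almost every symmetric zero-sum game, symmetric
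self-play without conditional regret stays near a Nash equilibrium in most
rounds. They allow arbitrary learning rules, while we restrict the rule and
need neither symmetry nor a zero-sum structure. They also show that no rule
based on cumulative payoffs alone can guarantee the absence of conditional
regret. For the rules considered here we determine, orbit by orbit, when such
regret occurs. A different dichotomy for bimatrix games, between Nash
equilibria and strong coarse correlated equilibria, was obtained for
optimistic mirror descent in~\cite{AFPS}.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:better}
isolates the property of FP on which we rely. The main theorem is proved in
Section~\ref{sec:main}. Section~\ref{sec:payoff} contains its finite-time
version and the consequences for payoffs. In Section~\ref{sec:one} we
construct a periodic orbit along which one player never has any conditional
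regret, and in Section~\ref{sec:sharp} we show that the remaining assumptions
cannot be dropped. Section~\ref{sec:conclusion} closes with an open problem.

\section{Notation and basic facts}
\label{sec:notation}

Let $(A,B)$ be an $m\times n$ bimatrix game, with pure strategy sets $S^A,S^B$
and simplices of mixed strategies $\Sigma^A,\Sigma^B$. Except in the examples,
we normalise all payoffs to lie in $[0,1]$; this affects only the constants.
For a vector or a matrix, $\|\cdot\|$ is the sum of the absolute values of the
entries. We write $Z_{i\cdot}$ and $Z_{\cdot j}$ for the rows and columns of a
matrix $Z$, omit transposes of vectors, and put $p\otimes q=(p_iq_j)$. A Nash
equilibrium $(E^A,E^B)$ is identified with the joint distribution
$E=E^A\otimes E^B$, and its payoffs are denoted by $u^A(E)$ and $u^B(E)$.
\emph{Constants implicit in $O(\cdot)$ depend only on the game.}

A \emph{play} is a measurable map
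$(x,y)\colon[0,\infty)\to\Sigma^A\times\Sigma^B$. A discrete-time play is one
that is constant on $[t,t+1)$ for every integer $t$. We put
\[
M(t)=\int_0^t x(s)\otimes y(s)\,ds
\quad\text{and}\quad P(t)=\frac{M(t)}{t}.
\]
The entries of $M$ are non-decreasing, and $\|M(t)-M(s)\|=|t-s|$. The marginals
$p(t),q(t)$ of $P(t)$ are the \emph{beliefs}, and $X(t)=tp(t)$, $Y(t)=tq(t)$
are the row and column sums of $M(t)$. The average payoffs are
$\hat u^A(t)=\sum_{i,j}a_{ij}P_{ij}(t)$ and
$\hat u^B(t)=\sum_{i,j}b_{ij}P_{ij}(t)$.

A play is an orbit of \emph{continuous-time FP} if, for almost all $t\ge1$,
$x(t)$ is a best response to $q(t)$ and $y(t)$ is a best response to $p(t)$.
A discrete-time play is an orbit of \emph{discrete-time FP} if this holds for
all integers $t\ge1$. Ties may be broken in any way.

For $Z\in\R^{m\times n}$, the \emph{conditional} (or internal) \emph{regrets} are
\[
r^A_{ik}(Z)=\sum_j Z_{ij}(a_{kj}-a_{ij})
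\quad\text{and}\quad
r^B_{jl}(Z)=\sum_i Z_{ij}(b_{il}-b_{ij}),
\]
and the \emph{unconditional regrets} are $r^A_k=\sum_i r^A_{ik}$ and
$r^B_l=\sum_j r^B_{jl}$. Let $\rho(Z)$ be the largest of all the conditional
regrets; it is non-negative because $r^A_{ii}=0$. All these functions are
positively homogeneous and $1$-Lipschitz. A joint distribution $Z$ is a
\emph{correlated equilibrium} if $\rho(Z)=0$, and a \emph{coarse correlated
equilibrium} if no unconditional regret is positive. By compactness, $P(t)$
approaches the set of CE if and only if $\rho(P(t))\to0$.

\begin{definition}
A Nash equilibrium is \emph{quasi-strict} if each player gives positive
probability to every pure best response to the opponent's strategy. We call a
game \emph{quasi-strict} if all its Nash equilibria are.
\end{definition}

A game with a unique, completely mixed equilibrium is quasi-strict. So is every
\emph{non-degenerate} game, that is, one in which no mixed strategy has more
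pure best responses than the size of its support. Indeed, if $I$ and $J$ are
the sets of pure best responses at an equilibrium $E$ of such a game, then
\[
|\supp E^A|\le|I|\le|\supp E^B|\le|J|\le|\supp E^A|.
\]
In particular, almost every bimatrix game is quasi-strict.

For non-empty $I\subseteq S^A$ and $J\subseteq S^B$, and non-negative vectors
$w\in\R^n$ and $v\in\R^m$, define
\begin{align*}
d^A_{IJ}(w)&=\sum_{j\notin J}w_j+\max_{k\in S^A}(Aw)_k-\min_{k\in I}(Aw)_k,\\
d^B_{IJ}(v)&=\sum_{i\notin I}v_i+\max_{l\in S^B}(vB)_l-\min_{l\in J}(vB)_l.
\end{align*}
Thus $d^A_{IJ}(w)=0$ means that $w$ is supported in $J$ and that every strategy
in $I$ is a best response to it. The next lemma is a quantitative form of the
familiar fact that the equilibria of such games are determined by their supports.

\begin{lemma}\label{lem:linear}
For every quasi-strict game there is $c>0$ such that each pair $(I,J)$
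satisfies one of the following.
\begin{enumerate}
\item[(a)] $I\times J$ is the support of exactly one Nash equilibrium $E$, and
for all $v,w\ge0$,
\[
\bigl\|w-\|w\|E^B\bigr\|\le c\,d^A_{IJ}(w)
\quad\text{and}\quad
\bigl\|v-\|v\|E^A\bigr\|\le c\,d^B_{IJ}(v).
\]
\item[(b)] $I\times J$ is the support of no Nash equilibrium, and either
$\|w\|\le c\,d^A_{IJ}(w)$ for all $w\ge0$, or $\|v\|\le c\,d^B_{IJ}(v)$ for all
$v\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By quasi-strictness, the pairs $(p,q)\in\Sigma^A\times\Sigma^B$ with
$d^B_{IJ}(p)=d^A_{IJ}(q)=0$ are exactly the Nash equilibria with support
$I\times J$. If there is none, then one of the two functions is positive on the
whole simplex, and (b) follows by compactness and homogeneity.

Otherwise let $E$ be such an equilibrium. We claim that the linear map
\[
z\mapsto\Bigl((z_j)_{j\notin J},\ \sum_j z_j,\
\bigl((Az)_i-(Az)_k\bigr)_{i,k\in I}\Bigr)
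\]
is injective on $\R^n$. Suppose that $z\ne0$ is in its kernel. Let $s\ge0$ be
maximal such that $q=E^B+sz$ lies in $\Sigma^B$ and $d^A_{IJ}(q)=0$. Then
$(E^A,q)$ is an equilibrium with support $I\times J$, and by quasi-strictness
no strategy outside $I$ is a best response to $q$. Hence $s$ can be increased,
a contradiction. Being injective, the map is bounded below. Applying it to
$z=w-\|w\|E^B$ gives the first inequality in (a). The second is symmetric, and
together they imply uniqueness.
\end{proof}

A quasi-strict game therefore has finitely many Nash equilibria, with distinct
supports. Let $\kappa$ be the smallest positive entry of any of the matrices
$E$. Then the positive entries of $E^A$ and $E^B$ are at least $\kappa$, and
$\|E-E'\|\ge\kappa$ for distinct equilibria $E,E'$.

\section{FP and better response play}
\label{sec:better}

Since $r^A_k(M(t))=t\bigl((Aq(t))_k-\hat u^A(t)\bigr)$, a strategy has
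non-negative unconditional regret exactly when it promises, against the current
belief, at least the average payoff earned so far. We consider plays that use
only such strategies, up to small errors. This is an asymptotic form of the
better reply condition of Hart and Mas-Colell~\cite{HM01}; see also~\cite{VZ}.

\begin{definition}
Let $R>0$. A strategy $k\in S^A$ is \emph{$R$-active} at time $t$ if
$r^A_k(M(t))\ge-R$, and similarly for player B. Let $W(R,T)$ be the largest of
the numbers
\[
\int_0^T x_k(t)\,\mathbf 1\{k\text{ is not $R$-active at }t\}\,dt,
\qquad k\in S^A,
\]
and their analogues for player B. A play is a \emph{better response play} if
$W(\eps T,T)=o(T)$ for every $\eps>0$.
\end{definition}

The arguments in the following lemma are known; see~\cite{MSS,VZ,OvS} for FP
and~\cite{GM} for the convexity argument. We include them for completeness.

\begin{lemma}\label{lem:rules}
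Every orbit of continuous-time or discrete-time FP satisfies $W(2,T)=0$ for all
$T$. More generally, a play is a better response play if each player follows FP
or one of the following rules, stated for player A.
\begin{enumerate}
\item In discrete time, choose a pure strategy with positive unconditional
regret if there is one, and otherwise repeat the previous choice. This covers
every realisation of unconditional regret matching~\cite{HM00} with that
convention.
\item The replicator dynamics $\dot x_k=x_k\bigl((Ay)_k-xAy\bigr)$.
\item Exponential weights: at integer times, $x_k(t)$ is proportional to
$\exp\bigl(\eta_t(AY(t))_k\bigr)$, where $\eta_t>0$ is non-increasing and
$t\eta_t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r_k(t)=r^A_k(M(t))$ and $f(t)=\max_k r_k(t)$. The maximum is attained
exactly at the pure best responses to $q(t)$. Almost everywhere,
\begin{equation}\label{eq:orth}
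\dot r_k=(Ay)_k-xAy,\qquad\text{so that}\qquad \sum_k x_k\dot r_k=0.
\end{equation}
On $[0,1]$ all $r_k$ are at least $-1$. At almost every time, $\dot f=\dot r_k$
for every maximising $k$, so~\eqref{eq:orth} shows that under continuous-time
FP, $f$ is constant on $[1,\infty)$. Under discrete-time FP, \eqref{eq:orth}
gives $f(t+1)\ge f(t)$ for integers $t\ge1$, and each $r_k$ changes by at most
$1$ within a round. In both cases only $2$-active strategies are used.

In case (1), $r_k$ is constant while $k$ is played, so by induction the
strategy in use has $r_k\ge0$. In case (2), we have
$x_k(t)=x_k(0)e^{r_k(t)}\le e^{r_k(t)}$.

In case (3), put $\Phi_\eta(r)=\eta^{-1}\log\sum_k e^{\eta r_k}$. This is convex
in $r$ and non-increasing in $\eta$, and $x(t)=\nabla\Phi_{\eta_t}(r(t))$ at
integer times. By~\eqref{eq:orth}, $x(t)$ is orthogonal to $r(t+1)-r(t)$. The
sequence $\Phi_{\eta_t}(r(t))$ is therefore non-decreasing, hence non-negative,
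and $x_k(t)\le e^{\eta_t r_k(t)}$. For large $T$, a strategy that is not
$\eps T$-active at some time in $[0,T]$ has weight at most
$\exp(-\eta_{\lfloor T\rfloor}(\eps T-1))$ at that time, and this tends to $0$.
\end{proof}

\section{FP vs.~correlated equilibrium}
\label{sec:main}

Throughout this section the game is quasi-strict. Our main result is the following.

\begin{theorem}\label{thm:main}
For every quasi-strict bimatrix game there is a constant $C$ with the following
property. For every better response play, and in particular for every FP orbit,
there is a Nash equilibrium $E$ such that
\[
\limsup_{t\to\infty}\rho(P(t))
\le\limsup_{t\to\infty}\|P(t)-E\|
\le C\,\limsup_{t\to\infty}\rho(P(t)).
\]
Hence $P(t)$ approaches the set of CE if and only if it converges to the product
distribution of a Nash equilibrium.
\end{theorem}

\begin{remark}\label{rem:static}
(1) The theorem does not follow from the known restriction on the limit set of
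continuous-time FP, namely that each player's largest unconditional regret is
exactly zero there~\cite[Theorem~2.2]{OvS}. Consider Shapley's game and the
distribution $Z$ given by
\[
A=\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\end{pmatrix},\quad
B=\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix},\quad
Z=\frac17\begin{pmatrix}1&1&0\\0&1&1\\1&1&1\end{pmatrix}.
\]
Then $Z$ is a CE with $r^A_2(Z)=r^B_1(Z)=0$. It pays $3/7$ to each player,
against $1/3$ at the unique Nash equilibrium.

(2) The conclusion is stronger than convergence of the beliefs. In zero-sum
Rock-Paper-Scissors, let two players follow discrete-time FP from the same pure
strategy and break ties in favour of the same pure strategies. The beliefs
converge to the equilibrium~\cite{Robinson}, but $P(t)$ remains diagonal.
\end{remark}

The idea of the proof is easiest to see when all error terms vanish. If no
conditional regret is positive, a strategy $k$ can be used only when all the
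regrets $r^A_{ik}$ are zero, since their sum must be non-negative. The row of
$M$ that has been left alone for longest has seen all the other strategies in
use, so it makes player A indifferent between them. It is therefore a multiple
$\alpha$ of the corresponding row of a Nash equilibrium $E$. The same is true
of a column, and with the same $\alpha$, because a row and a column share an
entry. This makes $\alpha(t)$ a well-defined clock. It stands still while some
strategy in the support of $E$ has negative regret, but it shows the true time
whenever $P(t)=E$. So a play that has left $E$ cannot return.

To control the errors we use the following notion.

\begin{definition}
A play is \emph{$R$-admissible} on $[0,T]$ if $W(R,T)\le R$ and
$\rho(M(t))\le R$ for all $t\le T$.
\end{definition}

An $R$-admissible play is also $R'$-admissible for every $R'\ge R$. A better
response play is $\eps T$-admissible on $[0,T]$ for all large $T$, provided that
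$\eps>\limsup_t\rho(P(t))$.

Every strategy is $R$-active at time $0$, so by continuity it has a last
$R$-active time in $[0,t]$. Given $R$ and non-empty sets $I\subseteq S^A$ and
$J\subseteq S^B$, let $h(t)\in I$ and $g(t)\in J$ be strategies for which this
last time is earliest, with ties broken arbitrarily.

\begin{lemma}\label{lem:oldest}
Let a play be $R$-admissible on $[0,T]$, and let $M(T)$ have mass at most $R$
outside $I\times J$. Then for all $t\le T$,
\[
d^A_{IJ}\bigl(M_{h(t)\cdot}(t)\bigr)\le(m+3)R
\quad\text{and}\quad
d^B_{IJ}\bigl(M_{\cdot g(t)}(t)\bigr)\le(n+3)R.
\]
\end{lemma}

\begin{proof}
If $k\in S^A$ is $R$-active at a time $s\le T$, then for every $i\in S^A$,
\begin{equation}\label{eq:active}
r^A_{ik}(M(s))=r^A_k(M(s))-\sum_{i'\ne i}r^A_{i'k}(M(s))\ge-mR.
\end{equation}
Put $h=h(t)$ and $w=M_{h\cdot}(t)$, so that $r^A_{hk}(M(t))=(Aw)_k-(Aw)_h$. Let
$k\in I$, and let $s$ be its last $R$-active time in $[0,t]$. Then $h$ is not
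$R$-active at any time in $(s,t]$, so row $h$ gains mass at most $R$ during this
interval. With~\eqref{eq:active} this gives $(Aw)_k-(Aw)_h\ge-(m+1)R$. On the
other hand, $(Aw)_k-(Aw)_h\le R$ for every $k\in S^A$, and
$\sum_{j\notin J}w_j\le R$. These three bounds give the first inequality. The
second is symmetric.
\end{proof}

A first consequence is that an admissible play is concentrated on the support
of a single equilibrium.

\begin{lemma}\label{lem:support}
There is $c_0\ge1$, depending only on the game, with the following property.
Let a play be $R$-admissible on $[0,T]$ with $T>c_0R$, and let
$I_0\subseteq S^A$ be such that $X_i(T)\le R$ for all $i\notin I_0$. Then there
is a Nash equilibrium $E$ with $\supp E^A\subseteq I_0$ such that $M(T)$ has
mass at most $c_0R$ outside $\supp E$.
\end{lemma}

\begin{proof}
Put $b=1+c(m+n+3)$ and $c_0=mb^{m+n}$. Start with $I=I_0$, $J=S^B$ and $R'=mR$,
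so that $M(T)$ has mass at most $R'$ outside $I\times J$. Suppose that
$I\times J$ is non-empty and is not the support of an equilibrium. By
Lemma~\ref{lem:oldest}, applied with $R'$, and Lemma~\ref{lem:linear}(b), some
row of $M(T)$ with index in $I$, or some column with index in $J$, has mass at
most $(b-1)R'$. Delete this index, replace $R'$ by $bR'$, and repeat. After at
most $m+n$ steps the procedure stops, with $R'\le c_0R<T$. As $M(T)$ has total
mass $T$, the final set $I\times J$ is non-empty, so it is the support of an
equilibrium.
\end{proof}

The next proposition is the key step. It says that an admissible play follows
the equilibrium from the very beginning until some time $\sigma$, after which it
all but abandons one of the equilibrium strategies.

\begin{proposition}\label{prop:clock}
There is $c_1\ge1$, depending only on the game, with the following property.
Let a play be $R$-admissible on $[0,T]$, and let $E$ be a Nash equilibrium with
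support $I\times J$, outside of which $M(T)$ has mass at most $R$. Then for
every $\eta\in(0,\frac12]$ there are $\sigma\in[0,T]$ and $h\in I$ such that
\begin{gather}
\|M(t)-tE\|\le c_1R/\eta\quad\text{for all }t\le\sigma,\label{eq:before}\\
X_h(T)-X_h(\sigma)\le\eta(T-\sigma)+c_1R/\eta.\label{eq:after}
\end{gather}
\end{proposition}

\begin{proof}
In this proof `active' means $R$-active. For $t\le T$ define
\[
\alpha(t)=Y_{g(t)}(t)\big/E^B_{g(t)}.
\]
By Lemmas~\ref{lem:oldest} and~\ref{lem:linear}(a), we have
$M_{i,g(t)}(t)=\alpha(t)E^A_iE^B_{g(t)}+O(R)$ for all $i$. Suppose that
$d^A_{IJ}(M_{i\cdot}(t))\le D$ for some $D\ge R$. Then
Lemma~\ref{lem:linear}(a) also gives $M_{ij}(t)=X_i(t)E^B_j+O(D)$ for all $j$.
Comparing the two expressions at $j=g(t)$, where $E^B_j\ge\kappa$, we find
$X_i(t)=\alpha(t)E^A_i+O(D)$. Thus, for $D\ge R$,
\begin{equation}\label{eq:row}
d^A_{IJ}(M_{i\cdot}(t))\le D
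\quad\Longrightarrow\quad
M_{i\cdot}(t)=\alpha(t)E_{i\cdot}+O(D).
\end{equation}

Now suppose that some strategy in $I$ is inactive throughout an interval
$[s,t]\subseteq[0,T]$. Then so is $i=h(t)$, and therefore
$\|M_{i\cdot}(t)-M_{i\cdot}(s)\|\le R$. By Lemma~\ref{lem:oldest} and the
Lipschitz continuity of $d^A_{IJ}$, we can apply~\eqref{eq:row} to this row at
both times $s$ and $t$, with $D=O(R)$. Since $E^A_i\ge\kappa$, we obtain
\begin{equation}\label{eq:stop}
|\alpha(t)-\alpha(s)|\le KR,
\end{equation}
where $K\ge1$ depends only on the game, and not on the length of the interval.

Put $L=KR/\eta$. A \emph{block} is an interval
$[\nu L,(\nu+1)L]\subseteq[0,T]$ with $\nu$ an integer. Call it \emph{complete}
if every strategy in $I$ is active at some time in it. (This distinction is
borrowed from Robinson's proof~\cite{Robinson}.) If $t$ lies in a complete
block, then~\eqref{eq:active} gives $r^A_{ik}(M(t))\ge-mR-L$ for all $i,k\in I$,
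and hence $d^A_{IJ}(M_{i\cdot}(t))\le(m+2)R+L$ for all $i\in I$. The rows
outside $I$ have total mass at most $R\le L$, so~\eqref{eq:row} yields
$M(t)=\alpha(t)E+O(L)$. Summing the entries, we find $K'$, depending only on the
game, such that
\begin{equation}\label{eq:complete}
|t-\alpha(t)|\le K'L\quad\text{and}\quad\|M(t)-tE\|\le K'L
\qquad\text{on complete blocks.}
\end{equation}

Across an incomplete block, $\alpha$ increases by at most $\eta L$,
by~\eqref{eq:stop}. So the lag $t-\alpha(t)$ increases by at least $L/2$. The lag
is zero at time $0$, and it is bounded by~\eqref{eq:complete} at both ends of
each complete block. Consequently, a complete block is immediately preceded by
at most $4K'$ consecutive incomplete ones. Let $\sigma$ be the right endpoint of
the last complete block, or $0$ if there is none. If $\sigma>0$, every
$t\le\sigma$ is within $4K'L$ of a complete block. As $t\mapsto M(t)-tE$ is
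$2$-Lipschitz and vanishes at $0$, this proves~\eqref{eq:before}.

Finally, let $T'$ be the largest multiple of $L$ in $[0,T]$, and put $h=h(T')$.
All blocks between $\sigma$ and $T'$ are incomplete, so
$\alpha(T')\le\sigma+K'L+\eta(T-\sigma)$. By Lemma~\ref{lem:oldest}
and~\eqref{eq:row},
\[
X_h(T)\le X_h(T')+L=\alpha(T')E^A_h+O(L),
\]
while $X_h(\sigma)=\sigma E^A_h+O(L)$ by the preceding paragraph. Subtracting
gives~\eqref{eq:after}.
\end{proof}

We will use the last two results in the following combined form.

\begin{lemma}\label{lem:back}
Put $c_2=16c_0c_1$, and let $0<\theta\le1$ and $0<\eps\le\theta^2/c_2$. Suppose
that a play is $\eps T$-admissible on $[0,T]$, and that for some
$I\subseteq S^A$ we have $p_i(T)\ge\theta$ for $i\in I$ and $p_i(T)\le\eps$ for
$i\notin I$. Then there is a Nash equilibrium $E$ with $\supp E^A=I$ and
\[
\|M(t)-tE\|\le c_2\eps T/\theta\quad\text{for all }t\le\theta T/2.
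\]
\end{lemma}

\begin{proof}
Since $c_0\eps<\theta\le1$, Lemma~\ref{lem:support} applies with $I_0=I$, and the
resulting equilibrium has $\supp E^A=I$. Apply Proposition~\ref{prop:clock} with
$R=c_0\eps T$ and $\eta=\theta/4$. Then
$c_1R/\eta=c_2\eps T/(4\theta)\le\theta T/4$, and~\eqref{eq:after} gives
\[
\theta T\le X_h(T)\le\sigma+\theta T/4+\theta T/4.
\]
Hence $\sigma\ge\theta T/2$, and the claim follows from~\eqref{eq:before}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality holds for every equilibrium $E$, because $\rho$ is
$1$-Lipschitz and $\rho(E)=0$. For the second, use quasi-strictness to choose
$\delta\in(0,\kappa/3]$ such that $r^A_k(E)\le-2\delta$ for every equilibrium
$E$ and every $k\notin\supp E^A$. No distribution is within $\delta$ of two
different equilibria. Define
\[
\theta_1=\min\{\kappa/2,\,1/m\},\qquad
\theta_{s+1}=\frac{\delta\,\theta_s^3}{4c_2}\quad(s=1,\dots,m),
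\]
and write $\bar\rho=\limsup_t\rho(P(t))$. If $\bar\rho\ge\theta_{m+1}$, then the
inequality holds for any $E$ and any $C\ge2/\theta_{m+1}$. So assume that
$\bar\rho<\theta_{m+1}$.

\medskip
\emph{Step 1: the play eventually stays within $\delta$ of one equilibrium.}
Let $s\le m$ be the largest integer such that, for arbitrarily large $T$, at
least $s$ coordinates of $p(T)$ are at least $\theta_s$. Note that $s=1$ has this
property. There is $T_0>0$ such that, for all $T\ge T_0$, at most $s$ coordinates
of $p(T)$ are at least $\theta_{s+1}$, and the play is
$\theta_{s+1}T$-admissible on $[0,T]$. Call $T\ge T_0$ \emph{good} if $s$
coordinates of $p(T)$ are at least $\theta_s$. There are arbitrarily large good
times.

Put $\beta=\theta_s/2$. If $T$ is good, then Lemma~\ref{lem:back}, with
$\theta=\theta_s$ and $\eps=\theta_{s+1}$, provides an equilibrium $E_T$ in which
player A uses $s$ strategies, and such that
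\[
\|P(t)-E_T\|\le\frac{c_2\theta_{s+1}}{\theta_s\beta^2}=\delta
\quad\text{for }\beta^2T\le t\le\beta T.
\]
In particular, $s$ coordinates of $p(\beta T)$ are at least
$\kappa-\delta\ge\theta_s$. So if $\beta T\ge T_0$, then $\beta T$ is good too,
and $E_{\beta T}=E_T$ because both are within $\delta$ of $P(\beta^2T)$.
Iterating backwards in time, we obtain $\|P(t)-E_T\|\le\delta$ for
$T_0\le t\le\beta T$. For all large good $T$, the equilibrium $E_T$ is thus the
unique equilibrium $E$ within $\delta$ of $P(T_0)$. Hence
\begin{equation}\label{eq:near}
\|P(t)-E\|\le\delta\quad\text{for all }t\ge T_0.
\end{equation}

\medskip
\emph{Step 2: the linear bound.}
Let $I=\supp E^A$ and $k\notin I$. By~\eqref{eq:near}, we have
$r^A_k(M(t))\le-\delta t$ for $t\ge T_0$. For fixed $\gamma\in(0,1)$ and large
$T$, the strategy $k$ is therefore not $\gamma\delta T$-active at any time in
$(\gamma T,T]$. The better response property gives $X_k(T)\le\gamma T+o(T)$, and
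so $p_k(T)\to0$. For $i\in I$ and $T\ge T_0$ we have $p_i(T)\ge\theta_1$.

Fix $\eps\in(\bar\rho,\theta_{m+1})$. For all large $T$, Lemma~\ref{lem:back}
applies with $\theta=\theta_1$, and gives an equilibrium $E'$ with
\[
\|P(\theta_1T/2)-E'\|\le2c_2\eps/\theta_1^2\le\delta.
\]
By~\eqref{eq:near}, $E'=E$. Letting $T\to\infty$ and then
$\eps\downarrow\bar\rho$ proves the theorem, with
$C=\max\{2/\theta_{m+1},\,2c_2/\theta_1^2\}$.
\end{proof}

In symmetric self-play the theorem also controls the current strategies. For
better response plays, the following corollary carries the convergence
phenomenon of~\cite{PPS} beyond zero-sum games.

\begin{corollary}
Let $(A,A^\top)$ be quasi-strict, and consider a better response play with
$x(t)=y(t)$ for all $t$. If $\rho(P(t))\to0$, then there is a symmetric Nash
equilibrium $(e,e)$ such that, in the Euclidean norm,
\[
\frac1T\int_0^T|x(t)-e|^2\,dt\to0.
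\]
\end{corollary}

\begin{proof}
The matrices $P(T)$ are symmetric, so their limit has the form $e\otimes e$. The
average in question equals $\tr P(T)-2\,p(T)\cdot e+|e|^2$, which tends to $0$.
\end{proof}

\section{Conditional regret vs.~payoff}
\label{sec:payoff}

The payoff comparisons in~\cite{OvS} concern games with a unique, completely
mixed Nash equilibrium. For these games, no passage to the limit is needed.

\begin{theorem}\label{thm:finite}
Let $(A,B)$ have a unique, completely mixed Nash equilibrium $E$. There is a
constant $C$ such that every play that is $R$-admissible on $[0,T]$ satisfies
$\|M(T)-TE\|\le CR$. In particular, along every orbit of continuous-time or
discrete-time FP,
\[
\|P(T)-E\|\le\frac CT\Bigl(2+\max_{t\le T}\rho(M(t))\Bigr)
\quad\text{for all }T>0.
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:clock} with $\eta=1/(2c_0)$, and put $D=c_1R/\eta$.
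Consider the play restarted at time $\sigma$, whose cumulative distribution is
$M'(t)=M(\sigma+t)-M(\sigma)$. As $E$ is completely mixed, all conditional and
unconditional regrets vanish at $E$. By linearity and~\eqref{eq:before}, each
regret of $M'(t)$ differs from the same regret of $M(\sigma+t)$ by at most $D$.
The restarted play is therefore $(R+D)$-admissible on $[0,T-\sigma]$, and hence
$R'$-admissible for $R'=\eta(T-\sigma)+R+D$.

By~\eqref{eq:after}, row $h$ of $M'(T-\sigma)$ has mass at most $R'$. But no Nash
equilibrium avoids $h$. Lemma~\ref{lem:support}, with $I_0=S^A\setminus\{h\}$,
thus forces
\[
T-\sigma\le c_0R'=\tfrac12(T-\sigma)+c_0(R+D).
\]
Hence $T-\sigma=O(R)$, and $\|M(T)-TE\|\le D+2(T-\sigma)=O(R)$. The statement
about FP follows from Lemma~\ref{lem:rules}.
\end{proof}

Uniqueness cannot be omitted here. In a $2\times2$ coordination game, FP may rest
at the mixed equilibrium until time $T/2$ and then switch to a pure one. There is
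never any conditional regret, but $P(T)$ is far from every Nash equilibrium.

Since $|\hat u^A(t)-u^A(E)|\le\|P(t)-E\|$, and likewise for player B, our two
theorems have the following consequence.

\begin{corollary}\label{cor:payoff}
In a quasi-strict game, suppose that along an FP orbit the average payoff of one
player exceeds all her Nash equilibrium payoffs by at least $\gamma>0$ at
arbitrarily large times. Then $\limsup_t\rho(P(t))\ge\gamma/C$. The same holds if
it falls short of all of them by at least $\gamma$. If the game has a unique,
completely mixed equilibrium $E$, then for every FP orbit and every $T>0$,
\[
\max_{t\le T}\rho(M(t))\ge\frac TC
\max\bigl\{|\hat u^A(T)-u^A(E)|,\,|\hat u^B(T)-u^B(E)|\bigr\}-2.
\]
\end{corollary}

\section{One player without conditional regret: an example}
\label{sec:one}

The quantity $\rho$ involves both players, and one might hope that a single
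player suffices. For a player with only two strategies, conditional and
unconditional regrets agree, so continuous-time FP leaves her asymptotically
without conditional regret. And FP does converge in non-degenerate $2\times n$
games~\cite{Berger}. With three strategies, however, one player is not enough.

\begin{proposition}\label{prop:one}
The game
\[
A=\begin{pmatrix}2&1&-4\\0&0&0\\-8&2&4\end{pmatrix},\qquad
B=\begin{pmatrix}-5&0&2\\3&0&6\\1&0&-10\end{pmatrix}
\]
is non-degenerate. It has an orbit of continuous-time FP whose beliefs are
non-constant and periodic in $\log t$, and along which $r^A_{ik}(P(t))\le0$ for
all $i,k$ and all $t>0$.
\end{proposition}

\begin{proof}
Every pure strategy has a unique best response. Three-fold ties occur only at the
interior points $q=\frac14(1,2,1)$ and $p=\frac1{10}(3,4,3)$. So the game is
non-degenerate.

Define a play on $[21,84)$ by the first two columns of the table below, where
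each profile is played from the time in its line until the time in the next.
Extend it to $(0,\infty)$ by $(x,y)(4t)=(x,y)(t)$. Then $M(4t)=4M(t)$, so that
\[
M(21)=\tfrac13\bigl(M(84)-M(21)\bigr)
=\begin{pmatrix}1&2&1\\6&0&3\\2&4&2\end{pmatrix}.
\]
This determines the other two columns.
\[
\begin{array}{c|c|c|c}
t&\text{profile}&AY(t)&X(t)B\\\hline
21&(1,1)&(0,0,-36)&(15,0,-18)\\
24&(1,2)&(6,0,-60)&(0,0,-12)\\
30&(1,3)&(12,0,-48)&(-30,0,0)\\
33&(2,3)&(0,0,-36)&(-45,0,6)\\
42&(3,3)&(-36,0,0)&(-18,0,60)\\
48&(3,2)&(-60,0,24)&(-12,0,0)\\
60&(3,1)&(-48,0,48)&(0,0,-120)\\
66&(2,1)&(-36,0,0)&(6,0,-180)\\
84&&(0,0,-144)&(60,0,-72)
\end{array}
\]
Each profile consists of best responses at both ends of its interval, and hence,
by linearity, throughout it. So the play is an FP orbit. Its beliefs are
non-constant and invariant under $t\mapsto4t$.

As $t$ runs through $[21,84]$, the vectors $AM_{i\cdot}(t)$ trace the polygonal
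paths
\begin{align*}
i=1:&\quad(0,0,0)\to(6,0,-24)\to(12,0,-12)\to(0,0,0),\\
i=2:&\quad(0,0,-36)\to(-36,0,0)\to(0,0,-144),\\
i=3:&\quad(0,0,0)\to(-24,0,24)\to(-12,0,48)\to(0,0,0).
\end{align*}
Along the $i$th path the $i$th coordinate is always maximal. This says that
$r^A_{ik}(M(t))\le0$ for all $k$, and by scaling the same holds for all $t>0$.
\end{proof}

\section{Correlation can survive under weaker assumptions}
\label{sec:sharp}

We now examine the other assumptions of Theorem~\ref{thm:main}: quasi-strictness,
the better response property, and the number of players.

\begin{example}
Some assumption on the game is needed, even for FP. Let $A$ be the $2\times2$
identity matrix and $B=0$. Player B uses strategy $1$ on the intervals
$[4^\nu,2\cdot4^\nu)$, $\nu\in\mathbb Z$, and strategy $2$ otherwise, while player
A follows continuous-time FP. This is an FP orbit, and $\rho(M(t))$ is bounded
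because $r^A_{12}=r^A_2$ and $r^A_{21}=r^A_1$. At time $t=2\cdot4^\nu$ we have
$q_1(t)=\frac23$, so that $1$ is the only best response of player A. But she has
used strategy $2$ throughout $[4^\nu,\frac43\cdot4^\nu)$, so $p_2(t)\ge\frac16$.
The beliefs do not even approach the set of Nash equilibria.
\end{example}

\begin{example}
For better response plays, it is not enough to have finitely many equilibria. Let
$m=n=3$ and $B=A^\top$, where $a_{ij}=-1$ if $j\equiv i+1\pmod3$ and $a_{ij}=0$
otherwise. In an equilibrium $(p,q)$, if one strategy has full support then both
are uniform, and otherwise $p_iq_j=0$ for all $i\ne j$. So there are exactly four
equilibria. For $\nu\ge1$, let both players use the strategy
$k\equiv\nu\pmod3$ on $[\nu!,(\nu+1)!)$, and let both use strategy $1$ on $[0,1)$.
They always receive the largest possible payoff, so $\rho(P(t))=0$. On the
$\nu$th interval, the strategy in use has regret
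$-Y_{k+1}(t)\ge-(\nu-1)!\ge-t/\nu$. This is therefore a better response play, and
$P(t)$ does not converge.
\end{example}

\begin{example}
The better response property cannot be replaced by the requirement that the
players use approximate best responses to their beliefs, as mean-based learners
do~\cite{BMSW}. Let $A=B$ be the $2\times2$ identity matrix, and alternate between
the profiles $(1,1)$ and $(2,2)$ in discrete time. Every strategy is an
$O(1/t)$-best response at time $t$, and $P(t)$ converges to a CE that is not a
Nash equilibrium.
\end{example}

\begin{example}
The theorem fails for three players. Jordan's matching pennies game has a unique,
completely mixed equilibrium, and FP has an attracting cycle~\cite{Jordan,GH}.
Each player's payoff depends on only one opponent, so the proof of
Lemma~\ref{lem:rules} shows that under continuous-time FP the cumulative
unconditional regrets are bounded above. As each player has two strategies, the
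same is true of the conditional regrets. So the cycling play approaches the set
of CE. Games with two strategies per player are also used
in~\cite[Theorem~11]{PGLM}, where six players following the replicator dynamics
move chaotically while their conditional regret vanishes.
\end{example}

\section{Concluding remarks on FP and correlation}
\label{sec:conclusion}

The correlated equilibria lie between the Nash equilibria and the coarse
correlated equilibria. For continuous-time FP in a non-degenerate two-player
game, this intermediate notion describes no additional long-run behaviour: every
orbit approaches the largest of the three sets, and an orbit that approaches the
middle one converges to a point of the smallest. In particular, the advantage of
FP over Nash equilibrium found in~\cite{OvS} never comes from learning a better
correlated equilibrium, even when one is available, as in
Remark~\ref{rem:static}. By Corollary~\ref{cor:payoff}, a lasting advantage means
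that, at arbitrarily late times, some player would have gained a proportional
amount by replacing one of her strategies with another.

The orbit in Proposition~\ref{prop:one} relies on a coincidence: during each
spell in which player A uses strategy $1$ or $3$, the average play of her
opponent is exactly $\frac14(1,2,1)$. We expect such orbits to disappear under
perturbation, but we have no proof, since our argument needs both a row and a
column of $M$.

\begin{conjecture}
In almost every bimatrix game, if $\max_{i,k}r^A_{ik}(P(t))\to0$ along an orbit
of continuous-time FP, then the beliefs converge to a Nash equilibrium.
\end{conjecture}

When player A has two strategies the hypothesis holds automatically, so this would
extend the generic form of Berger's theorem~\cite{Berger} to games of any size.

\end{document}
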